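# Discrete convexity built on parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider classes of functions of at most $n$ integer variables, with finite effective domains, which are closed under translations, addition of affine functions, restriction to boxes, and formation of marginal functions. We determine all such classes in which the discrete separation theorem holds. The maximal ones are described by one parity for each even set of variables, and their number is doubly exponential in $n$. Every graph on the set of variables defines a maximal class; the empty and the complete graph give $\mathrm L^\natural$- and $\mathrm M^\natural$-convexity. For the integer-valued functions of each graph class we prove Fenchel duality with integer dual solutions, and we show that conjugation replaces the graph by its complement.

**Mathematics Subject Classification (2020).** 52A41; 52B20; 90C27.

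**Keywords.** Discrete convexity, separation, marginal functions, integral convexity, conjugacy.

## 1. Introduction

Following Kiselman [11], Samieinia [21] asks for a notion of convexity on $\mathbb Z^n$ which keeps three features of real convexity. For a class of functions with values in $\mathbb R\cup\{+\infty\}$ we state them as follows.

(I) *Local minima:* if $f(x)$ is finite and $f(x)\le f(y)$ whenever $\|y-x\|_\infty\le1$, then $x$ minimizes $f$.

(II) *Marginal functions:* if $f$ belongs to the class, then so does $x\mapsto\inf_y f(x,y)$.

(III) *Separation:* if two members $f,g$ in the same variables satisfy $f+g\ge0$, then $f\ge\ell\ge-g$ for some affine function $\ell$.

For indicator functions, (III) gives a hyperplane between two disjoint sets.

The integrally convex functions of Favati and Tardella [5] satisfy (I), and also (II) by Moriguchi and Murota [14]. Murota and Tamura [18] obtained duality for them when one of the two functions is separable. Kiselman and Samieinia [12] defined lateral convexity by difference operators, and Samieinia [21] showed that the real-valued $C$-laterally convex functions are integrally convex. Property (III) fails even for these: take $|x_1-x_2|$ and $|x_1+x_2-1|-1$. The reason is that the two diagonals of the unit square cross, while one has even and the other odd coordinate sums.

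The $\mathrm L^\natural$-convex and $\mathrm M^\natural$-convex functions of Fujishige, Murota and Shioura [7], [15], [16] have all three properties on finite domains. Their separation theorems go back to Frank [6] and Edmonds [4]. The first class is closed under addition, the second under infimal convolution, and conjugation exchanges them. Hirai [9] and Iwamasa [10] have carried parts of this theory to other discrete domains.

The closest earlier work is that of Danilov and Koshevoy [3], who asked which other classes admit separation and how they can be described. For classes of polyhedra stable under dilation, they reduced the question to *pure systems* of sublattices. They then treated the classes stable under sums, and dually under intersections, by unimodular systems of vectors. Baldwin and Klemperer [1] and Lang and Yang [13] give corresponding results for utility functions. In particular, [13] determines the maximal classes closed under convolution.

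We shall assume closure under neither addition nor convolution. Besides (II), we ask only for closure under translations, addition of affine functions and restriction to boxes. For functions with finite effective domains we then obtain a complete answer. Property (III) forces integral convexity, hence (I), and the only further obstruction is the analogue of the two diagonals in a cube of even dimension. Thus a class satisfies (III) if and only if it lies in a class $\mathcal F_\varepsilon$ defined by one parity $\varepsilon(X)$ for every even set $X$ of variables (Theorem 3.2). We also decide which of these classes are maximal.

In Section 4 we take $\varepsilon(X)$ to be the number of edges of a graph $G$ inside $X$, modulo 2. The resulting class is always maximal, and it is determined by conditions on two and four variables. In Section 5 we prove integer Fenchel duality and conjugacy for its integer-valued members. Section 6 shows that $\mathrm L^\natural$- and $\mathrm M^\natural$-convexity are two of these $2^{\binom n2}$ classes, and that all but at most $2^n$ of them lie outside every class with separation which is closed under addition or convolution.

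Three ideas have earlier sources. The use of a smallest counterexample in Theorem 3.1 is in the spirit of the arguments of Camion and Gomory on totally unimodular matrices [2]. Defining a class by the directions of its faces, and dualizing by orthogonal complements, is the method of [3]. Condition (A) in Section 4 is the consistency of substitutes and complements known from network flows [8], [17].

## 2. Parity convexity

**2.1. Background.** Let $N=\{1,\dots,n\}$. We consider functions $f:\mathbb Z^I\to\mathbb R\cup\{+\infty\}$ and sets $S\subseteq\mathbb Z^I$, where $I\subseteq N$. Unless stated otherwise, $S$ and $\operatorname{dom}f=\{f<+\infty\}$ are finite and nonempty. We write $\overline S$ for the convex hull, $\operatorname{lin}S$ for the linear span of $S-S$, and $\Sigma(x)=\sum_i x_i$.

A *box* is a product of intervals of integers. The *restriction* $f_B$ to a box $B$ meeting $\operatorname{dom}f$ equals $f$ on $B$ and $+\infty$ elsewhere. A *face* of $S$ is its intersection with a nonempty face of $\overline S$. A *minor* of $S$ is a nonempty set obtained from $S$ by integer translations, passage to faces, intersections with boxes, and projections onto subsets of the variables. The variables keep their names. The *cells* of $f$ are the sets $\arg\min(f-p)$, where $p\in\mathbb R^I$ is regarded as a linear form.

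We use the following known description of integral convexity ([15], Section 3.4, and [19]). A set $S$ is integrally convex if and only if
$$\overline S\cap\overline B=\overline{S\cap B}\qquad\text{for every box }B.\tag{1}$$
A function is integrally convex if and only if all its cells are, and it then satisfies (I). It follows from (1) that $S=\overline S\cap\mathbb Z^I$ and that the minors of $S$ are integrally convex.

**Definition 2.1.** A class of functions, on various $\mathbb Z^I$ with $I\subseteq N$, is *hereditary* if it is closed under integer translations, addition of affine functions, restriction to boxes, and formation of marginal functions.

We call two sets $S,T\subseteq\mathbb Z^I$ *compatible* if $\overline S\cap\overline T=\overline{S\cap T}$.

**Lemma 2.2.** *Suppose that every cell of $f$ is compatible with every cell of $g$. Then* (III) *holds for this pair. If the two domains meet, there is a $p\in\mathbb R^I$ such that*
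$$\arg\min(f+g)=\arg\min(f-p)\cap\arg\min(g+p).\tag{2}$$

*Proof.* Let $\bar f,\bar g$ be the convex envelopes. Linear programming duality gives
$$\inf(\bar f+\bar g)=\sup_p\,[\min(f-p)+\min(g+p)].$$
If this value is finite, the two sides are attained at some $z$ and $p$. Then $z$ lies in the hulls of both cells on the right of (2). These cells therefore meet, which proves (2) and shows that the bracket equals $\min(f+g)$.

Whether the value is finite or $+\infty$, the assumption $f+g\ge0$ thus yields a $p$ for which the bracket is nonnegative. Take $\ell=p+\min(f-p)$. □

**2.2. Parity sets.** We now generalize the diagonals of the square.

**Definition 2.3.** Let $\emptyset\ne X\subseteq N$. A set $S\subseteq\{0,1\}^X$ is a *parity set on $X$* if it contains two opposite vertices of the cube, and $\Sigma(x)$ is constant modulo 2 on the lattice points of its affine hull. This constant is the *parity* of $S$.

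The opposite vertices force $|X|$ to be even. Examples are products of diagonals, the set $\{\Sigma(x)=|X|/2\}$, and the set $\{x_1=x_2=x_3=x_4+x_5+x_6-1\}$.

**Definition 2.4.** Let $\varepsilon$ assign an element of $\mathbb Z/2\mathbb Z$ to each nonempty subset of $N$ of even size. A set is *$\varepsilon$-convex* if it is integrally convex and, for every $X$, each parity set on $X$ among its minors has parity $\varepsilon(X)$. A function is *$\varepsilon$-convex* if all its cells are. We denote the class of these functions by $\mathcal F_\varepsilon$.

For an integrally convex function of two variables whose domain is a box, the condition says that the mixed difference $D_{e_1}D_{e_2}f$ is everywhere $\le0$ if $\varepsilon(\{1,2\})=0$, and everywhere $\ge0$ otherwise.

## 3. A characterization of separation

We begin with sets.

**Theorem 3.1.** *If two finite integrally convex sets $S,T\subseteq\mathbb Z^I$ are not compatible, then a minor of $S$ and a minor of $T$ are parity sets of opposite parities on the same set $X\subseteq I$.*

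*Proof.* Among the incompatible pairs formed by a minor of $S$ and a minor of $T$ on a common set $X$, choose one with $|X|$ smallest, and call it $S,T$ again. Intervals are compatible, so $|X|\ge2$.

(i) *Reduction to a cube.* The polytope $\overline S\cap\overline T$ has a vertex $z\notin S\cap T$. By (1), $z$ is not a lattice point. Intersect both sets with the smallest box whose hull contains $z$; by (1), both hulls still contain $z$. Then pass to the smallest faces whose hulls contain $z$.

Now $z$ is relatively interior to both hulls and is still a vertex of their intersection. With $V=\operatorname{lin}S$ and $W=\operatorname{lin}T$ we obtain
$$V\cap W=\{0\},\qquad\overline S\cap\overline T=\{z\},\qquad S\cap T=\emptyset.$$
If some $z_i$ were an integer, $x_i$ would equal $z_i$ on both sets and could be dropped, contrary to the choice of $X$. After a translation, $S,T\subseteq\{0,1\}^X$ and $0<z_i<1$ for all $i$.

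(ii) *Opposite vertices.* Fix $i\in X$ and let $\pi$ forget $x_i$. By minimality,
$$Q=\overline{\pi S}\cap\overline{\pi T}=\overline{\pi S\cap\pi T}.$$
The map $(v,w)\mapsto v-w$ embeds the space $\{(v,w)\in V\times W:\pi v=\pi w\}$ in $\mathbb Re_i$. Hence $\dim(\pi V\cap\pi W)\le1$, and so $\dim Q\le1$. Since $Q$ contains $\pi z$, it is a segment joining opposite vertices of $\{0,1\}^{X\setminus\{i\}}$.

Lift these vertices to $a,b\in S$ and, in the same order, to $a',b'\in T$. As $S\cap T=\emptyset$, we have $a_i'=1-a_i$ and $b_i'=1-b_i$. If $a_i=b_i$, then $b-a=b'-a'$ is a nonzero vector of $V\cap W$, which is impossible. So we may assume $a_i=0$ and $b_i=1$. Then $a,b$ are opposite vertices of $\{0,1\}^X$, and so are $a'=a+e_i$ and $b'=b-e_i$. The vectors
$$v^i=b-a\in V,\qquad w^i=b'-a'\in W$$
have all entries $\pm1$, and $v^i-w^i=2e_i$.

(iii) *Parity.* For every $u\in\mathbb Z^X$,
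$$2u=\sum_i u_iv^i-\sum_i u_iw^i.$$
If $u\in V$, the second sum lies in $V\cap W$ and vanishes. Reading one of its coordinates modulo 2 shows that $\Sigma(u)$ is even. If $u\in W$, the first sum gives the same conclusion. Thus $S$ and $T$ are parity sets. Their parities differ, since $a\in S$ and $a+e_i\in T$. □

In particular, two $\varepsilon$-convex sets in the same variables are compatible. We can now prove the main result.

**Theorem 3.2.** *For every $\varepsilon$, the class $\mathcal F_\varepsilon$ is hereditary and satisfies* (I), (II) *and* (III). *Conversely, every hereditary class of functions with finite domains which satisfies* (III) *is contained in some $\mathcal F_\varepsilon$.*

*Proof.* Minors of $\varepsilon$-convex sets are $\varepsilon$-convex. Translations and affine terms cause no difficulty, and the cells of a marginal function of $f$ are projections of cells of $f$. Let $B$ be a box, which we may take to be bounded. By (1), Lemma 2.2 applies to $f-q$ and the indicator function of $B$, for every linear form $q$. Hence each cell of $f_B$ is the intersection of a cell of $f$ with a box. So $\mathcal F_\varepsilon$ is hereditary. Property (I) follows from integral convexity, and (III) from Theorem 3.1 and Lemma 2.2.

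Conversely, let $\mathcal F$ be hereditary and satisfy (III), and let $\mathcal S$ be the family of cells of its members. Every face of $\arg\min(f-p)$ has the form $\arg\min(f-p-tq)$ with small $t>0$. Projections and box intersections of this cell minimize marginal functions and restrictions of $f-p$. Thus $\mathcal S$ is closed under minors.

We claim that disjoint members $S,T\subseteq\mathbb Z^I$ of $\mathcal S$ have disjoint hulls. They are the zero sets of nonnegative functions $f,g\in\mathcal F$. The domains are finite, so $f+g\ge\delta$ for some $\delta>0$. Applying (III) to $f$ and $g-\delta$, we get an affine function which is $\le0$ on $S$ and $\ge\delta$ on $T$. This proves the claim. Taking $T$ to be a point, we see that $S=\overline S\cap\mathbb Z^I$. In particular, the members of $\mathcal S$ in one variable are intervals.

Let $S\in\mathcal S$, and let $H$ be a half-space $x_i\le k$ or $x_i\ge k$ with $k\in\mathbb Z$. A vertex of $\overline S\cap H$ is either a vertex of $\overline S$ or the point where an edge $E$ of $\overline S$ crosses $x_i=k$. The projection of $S\cap E$ onto $x_i$ is an interval, so in both cases the vertex belongs to $S$. Hence $\overline S\cap H=\overline{S\cap H}$. Iterating, we obtain (1).

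Finally, two parity sets on $X$ of opposite parities are disjoint, while both hulls contain the centre of the cube. By the claim, all parity sets on $X$ in $\mathcal S$ have the same parity. Call it $\varepsilon(X)$, choosing arbitrarily if there are none. Then $\mathcal F\subseteq\mathcal F_\varepsilon$. □

The argument for $f_B$ also shows that adding a separable convex function preserves $\mathcal F_\varepsilon$, provided the domains meet.

A function with an infinite domain will be called $\varepsilon$-convex if its restrictions to bounded boxes are. It clearly satisfies (I). For real-valued functions on all of $\mathbb Z^n$, the setting of [21], (III) holds as well. Indeed, separating functions on growing boxes are bounded at $0,e_1,\dots,e_n$, so a subsequence converges.

By a *maximal class* we mean a maximal hereditary class with property (III). By Theorem 3.2 these are the maximal members of the finite family of classes $\mathcal F_\varepsilon$. Call a parity *available at $X$* if it is the parity of a parity set on $X$ whose minors on proper subsets of $X$ are $\varepsilon$-convex. This depends only on the values of $\varepsilon$ on proper subsets of $X$. The next result therefore lists the maximal classes by recursion on $|X|$.

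**Proposition 3.3.** *The class $\mathcal F_\varepsilon$ is maximal if and only if $\varepsilon(X)$ is available at every $X$ at which some parity is available.*

*Proof.* If a parity set on $X$ is a minor of another parity set on $X$, it is a subset of it and has the same parity. So $\varepsilon(X)$ is available exactly when an $\varepsilon$-convex parity set on $X$ exists. If only the other parity is available, changing $\varepsilon(X)$ loses no function and gains the indicator function of a parity set. Then $\mathcal F_\varepsilon$ is not maximal.

Conversely, let $\mathcal F_\varepsilon\subsetneq\mathcal F_{\varepsilon'}$. Choose a smallest $X$ carrying an $\varepsilon'$-convex parity set with $\varepsilon'(X)\ne\varepsilon(X)$. By minimality, $\varepsilon'(X)$ is available at $X$. The inclusion shows that $\varepsilon(X)$ is not. □

The exponentially many bits in $\varepsilon$ cannot be avoided.

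**Proposition 3.4.** *For $n\ge8$, the number of maximal classes is at least $2^{4^{\lfloor n/4\rfloor}}$ and at most $2^{2^{n-1}-1}$.*

*Proof.* The upper bound counts the functions $\varepsilon$. For the lower bound let $k=\lfloor n/4\rfloor$, and arrange $4k$ variables in $2k$ columns of two. There are $4^k$ transversals $X$. Denote the variables of $X$ by $x_1,\dots,x_{2k}$, and define subsets of $\{0,1\}^X$ by
$$S_X^0=\{x_1=x_2,\ \dots,\ x_{2k-1}=x_{2k}\},$$
$$S_X^1=\{x_2=x_3,\ \dots,\ x_{2k-2}=x_{2k-1},\ x_{2k}+x_1=1\}.$$
These are products of $k$ diagonals, of parities 0 and 1. Choose one of the two for each $X$.

A parity set has no constant coordinate, and its linear space contains no $e_i$. So a parity set on $Y$ which is a minor of a chosen set is a product of some of its diagonals. If $Y$ is a transversal, it is the set chosen for $Y$. Otherwise the columns of $Y$ form a union of paths in the cycle $1,\dots,2k$. This union has at most one perfect matching, so the parity is determined by $Y$.

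Hence the chosen sets are all $\varepsilon$-convex for some $\varepsilon$, and their indicator functions lie in a maximal class. Different choices give different classes, because $S_X^0$ and $S_X^1$ are not compatible. □

## 4. Convexity with respect to a graph

Let $G$ be a simple graph on $N$, with complement $G^c$. For $i\ne j$ put $s_{ij}=-1$ if $ij$ is an edge, and $s_{ij}=1$ otherwise. Let $\varepsilon_G(X)$ be the number of edges inside $X$, modulo 2. We shall describe $\mathcal F_G=\mathcal F_{\varepsilon_G}$ without reference to minors.

We recall some standard facts about a subspace $V\subseteq\mathbb R^I$; see [20]. A *circuit* is a nonzero vector of $V$ with minimal support. Every $v\in V$ is a sum of circuits whose supports lie in that of $v$. The *components* of $V$ are the blocks of the finest partition of $I$ along which $V$ is a direct sum. They are the same for $V$ and $V^\perp$. Two distinct indices lie in the same component if and only if they lie in the support of one circuit.

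Choose $K\subseteq I$ such that the projection $V\to\mathbb R^K$ is bijective. The preimages $u^k$, $k\in K$, of the unit vectors are circuits, called *fundamental*.

**Definition 4.1.** A subspace $V\subseteq\mathbb R^I$ is *$G$-admissible* if the following hold.

(A) Every circuit $v$ satisfies $v_j=s_{ij}v_i$ for all distinct $i,j$ in its support.

(B) If $a,b$ lie in one component and $c,d$ in another, then $s_{ac}s_{ad}s_{bc}s_{bd}=1$.

A *$G$-polyhedron* is a polyhedron such that, for each nonempty face $F$, the space $\operatorname{lin}F$ is $G$-admissible and the affine hull $\operatorname{aff}F$ contains a lattice point. A *$G$-convex set* is the set of lattice points of a nonempty bounded $G$-polyhedron.

By (A), the fundamental circuits have entries $0,\pm1$. They therefore form a basis of the lattice $V\cap\mathbb Z^I$.

**Lemma 4.2.** *Let $V$ be $G$-admissible. Then $V^\perp$ is $G^c$-admissible. For $m\in I$, the section $V\cap\{x_m=0\}$ and the projection of $V$ which forgets $x_m$ are $G$-admissible.*

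*Proof.* Let $\alpha$ be a circuit of $V^\perp$ with support $C$, and let $i,j\in C$ be distinct. The projection of $V$ onto $\mathbb R^C$ is the hyperplane orthogonal to $\alpha$. So some vector of $V$ has a support meeting $C$ exactly in $\{i,j\}$. Within this support there is a circuit $v$ with $v_i\ne0$. Then $\alpha_iv_i+\alpha_jv_j=0$, whence $v_j\ne0$ and $\alpha_j=-s_{ij}\alpha_i$. This is (A) for $V^\perp$ and $G^c$. Condition (B) is unchanged.

The circuits of the section are circuits of $V$, so (A) holds for it. Let $C,D$ be distinct components of the section, each with at least two elements. If they lie in different components of $V$, then (B) is inherited. Otherwise any $a\in C$ and $c\in D$ lie in the support of a circuit of $V$. This support must contain $m$, so $s_{ac}=s_{am}s_{mc}$. Condition (B) follows.

The orthogonal complement of the projection is the section of $V^\perp$ by $x_m=0$. The last statement thus follows from the first two. □

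**Lemma 4.3.** *If $P$ is a $G$-polyhedron and $B$ is a box, then $P\cap\overline B$ is a $G$-polyhedron. A $G$-convex set is integrally convex, and its minors are $G$-convex.*

*Proof.* It is enough to intersect $P$ with a half-space $x_m\le k$ or $x_m\ge k$, where $k\in\mathbb Z$. The affine hull of a face of the intersection is $\operatorname{aff}F$ or $\operatorname{aff}F\cap\{x_m=k\}$ for a face $F$ of $P$. Its direction is admissible by Lemma 4.2. If $x_m$ is not constant on $F$, then $\operatorname{lin}F$ has an integer circuit $v$ with $v_m=1$. Moving along $v$ from a lattice point of $\operatorname{aff}F$, we reach one with $x_m=k$.

This proves the first statement, and (1) follows. Faces and translates are immediate. Each face of a projection of a polytope is the image of a face, so Lemma 4.2 shows that a projection of a bounded $G$-polyhedron is again one. The projected set is integrally convex, and hence consists of all lattice points of its hull. □

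The next lemma explains the role of (B).

**Lemma 4.4.** *A $G$-convex parity set $S$ on $X$ has parity $\varepsilon_G(X)$.*

*Proof.* Let $V=\operatorname{lin}S$ and $\Lambda=V\cap\mathbb Z^X$. Then $\Sigma$ is even on $\Lambda$. Define
$$q(x)=\sum_{i\in X}\frac{x_i(x_i-1)}2+\sum_{ij}x_ix_j,$$
where the last sum runs over the edges of $G$ inside $X$. The form $\beta(x,y)=q(x+y)-q(x)-q(y)$ is bilinear. We shall show that $q$ is even on $\Lambda$.

Let $u$ be a circuit with entries $0,\pm1$ and support $U$. Then $|U|$ is even, and (A) gives
$$(-1)^{q(u)}=\prod_{i\in U}u_i\prod_{\{i,j\}\subseteq U}s_{ij}=\prod_{i\in U}u_i^{|U|}=1.\tag{3}$$
Also $\beta(u,u)\equiv|U|\equiv0\pmod2$.

Let $u,v$ be distinct fundamental circuits, with supports $U,U'$. Their span is obtained from $V$ by setting the other coordinates in $K$ to zero, so it is admissible.

If $U\cap U'=\emptyset$, then $U,U'$ are components of this span. Dividing each of them into pairs, we get from (B) that
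$$(-1)^{\beta(u,v)}=\prod_{i\in U,\ j\in U'}s_{ij}=1.$$

If $m\in U\cap U'$, then one of $u\pm v$ vanishes at $m$. It spans the section of the span by $x_m=0$, so it is a circuit of $V$. It has an entry 1, so all its entries are $0,\pm1$. Applying (3) to $u$, $\pm v$ and $u\pm v$, we again find that $\beta(u,v)$ is even.

Thus $\beta$ is even on $\Lambda$. Consequently $q$ is additive modulo 2 there, and by (3) it is even. Finally, let $a$ and $\mathbf 1-a$ belong to $S$. Then $\mathbf 1-2a\in\Lambda$, and
$$0\equiv q(\mathbf 1-2a)\equiv\Sigma(a)+\varepsilon_G(X)\pmod 2.\qquad\square$$

For the converse we need to find the circuits inside the set itself.

**Lemma 4.5.** *Let $S\subseteq\mathbb Z^I$ be integrally convex, and suppose that any two of its minors on the same proper subset of $I$ are compatible. For each circuit $v$ of $\operatorname{lin}S$ there is a box meeting $S$ in exactly two points, whose difference is a multiple of $v$ with entries $0,\pm1$.*

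*Proof.* Let $\pi$ forget the variables in the support of $v$. Its kernel on $\operatorname{lin}S$ is $\mathbb Rv$. Take $z$ in the relative interior of $\overline S$. Let $F^+,F^-$ be the smallest faces of $\overline S$ containing the two endpoints of $\overline S\cap(z+\mathbb Rv)$. Neither face has $v$ in its linear space, so $\pi$ is injective on each.

The two lifts of a point $y\in\pi F^+\cap\pi F^-$ differ by $t(y)v$, where $t$ is affine and $t(\pi z)\ne0$. By compatibility, $t(y)\ne0$ for some $y\in\pi(S\cap F^+)\cap\pi(S\cap F^-)$. Hence $S\cap\pi^{-1}(y)$ is an integrally convex set with at least two points, lying on a line parallel to $v$. Intersect it with a unit cube containing a nondegenerate piece of its hull. By (1), exactly two points remain. □

**Theorem 4.6.** *For a finite integrally convex set $S\subseteq\mathbb Z^I$ the following are equivalent:*

(i) *$S$ is $G$-convex;*

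(ii) *$S$ is $\varepsilon_G$-convex;*

(iii) *for $|X|\le4$, every parity set on $X$ among the minors of $S$ has parity $\varepsilon_G(X)$.*

*Proof.* Lemmas 4.3 and 4.4 show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). We use induction on $|I|$, and then on $\dim\overline S$. All minors on proper subsets of $I$ and all proper faces are thus $G$-convex, and it remains to show that $V=\operatorname{lin}S$ is admissible. The minors on proper subsets are $\varepsilon_G$-convex, so by Theorem 3.1 we may apply Lemma 4.5.

Let $i\ne j$ lie in the support of a circuit $v$. Project the two-point set of Lemma 4.5 onto $\{i,j\}$. After a translation we get a diagonal, which by (iii) has parity $\varepsilon_G(\{i,j\})$. This means that $v_j=s_{ij}v_i$, and (A) holds.

To prove (B), let $a\ne b$ lie in one component and $c\ne d$ in another. Write
$$r(ab,cd)=s_{ac}s_{ad}s_{bc}s_{bd}.$$
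Choose circuits $\alpha,\gamma$ of $V^\perp$ with supports $C\ni a,b$ and $D\ni c,d$. As $C$ and $D$ lie in different components, the projection of $V$ onto $C\cup D$ has orthogonal complement $\mathbb R\alpha+\mathbb R\gamma$. Its components are $C$ and $D$. If $C\cup D\ne I$, we are done by induction.

We may therefore assume that $V=V_C\oplus V_D$, where $V_C\subset\mathbb R^C$ and $V_D\subset\mathbb R^D$ are the hyperplanes orthogonal to $\alpha$ and $\gamma$. Up to scalars, the circuits of $V_C$ are the vectors $u_{ij}=e_i/\alpha_i-e_j/\alpha_j$, and similarly for $V_D$. There are two cases.

Suppose first that some facet $F$ of $\overline S$ has $\operatorname{lin}F=V\cap\ker\lambda$, where the linear form $\lambda$ vanishes identically on neither $V_C$ nor $V_D$. Call a pair $ij$ in $C$ or in $D$ *active* if $\lambda(u_{ij})\ne0$. The active pairs in $C$ are those on which the nonconstant function $i\mapsto\lambda_i/\alpha_i$ takes different values. They form a connected graph on $C$, and likewise on $D$.

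For active pairs $ij$ in $C$ and $kl$ in $D$, the vector
$$\lambda(u_{kl})u_{ij}-\lambda(u_{ij})u_{kl}$$
is a circuit of $\operatorname{lin}F$ with support $\{i,j,k,l\}$. Condition (A) for $F$ gives $r(ij,kl)=1$. Now $r(ij,kl)\,r(jm,kl)=r(im,kl)$, and similarly in the second pair. Connectedness gives $r(ab,cd)=1$.

Suppose next that there is no such facet. On $\operatorname{aff}S$, each facet inequality can then be written in the variables of $C$ alone or of $D$ alone. So $\overline S$ is a product, and $S=S_C\times S_D$. Lemma 4.5 gives boxes meeting $S_C$ and $S_D$ in two-point sets with directions $u_{ab}$ and $u_{cd}$. Project their product onto $X=\{a,b,c,d\}$ and translate it into the unit cube. This minor is a product of two diagonals, of parity $\varepsilon_G(\{a,b\})+\varepsilon_G(\{c,d\})$. By (iii) this equals $\varepsilon_G(X)$. Hence the number of edges between $\{a,b\}$ and $\{c,d\}$ is even, that is, $r(ab,cd)=1$. □

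From now on we call the $\varepsilon_G$-convex functions *$G$-convex*.

**Theorem 4.7.** *For every graph $G$ on $N$, the class $\mathcal F_G$ is maximal. Different graphs give different classes.*

*Proof.* For each pair $\{i,j\}$, the diagonal with direction $e_i+s_{ij}e_j$ is $G$-convex. So the class determines $G$.

Given four indices, two of the three signs $s_{ab}s_{cd}$, $s_{ac}s_{bd}$, $s_{ad}s_{bc}$ are equal. Name the indices so that the last two are. Then the product of the diagonals on $\{a,b\}$ and $\{c,d\}$ satisfies (B) and is $G$-convex.

Thus every $X$ of size 2 or 4 carries a $G$-convex parity set. If $\mathcal F_G\subseteq\mathcal F_\varepsilon$, then $\varepsilon=\varepsilon_G$ on these sets, and Theorem 4.6 gives $\mathcal F_\varepsilon\subseteq\mathcal F_G$. □

## 5. Integer separation and conjugacy

In this section functions take values in $\mathbb Z\cup\{+\infty\}$, and their nonempty domains may be infinite. The *conjugate* of $f$ is
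$$f^*(p)=\sup_{x\in\mathbb Z^I}\big(p\cdot x-f(x)\big),\qquad p\in\mathbb Z^I.$$

**Lemma 5.1.** *Let $f$ be integer-valued and $G$-convex with finite domain, and let $x\in\operatorname{dom}f$. Then $\partial f(x)=\{p\in\mathbb R^I:x\in\arg\min(f-p)\}$ is a $G^c$-polyhedron.*

*Proof.* This polyhedron is defined by $p\cdot(y-x)\le f(y)-f(x)$ for $y\in\operatorname{dom}f$. At a point $p$ of it, equality holds exactly for $y\in S=\arg\min(f-p)$. So the smallest face containing $p$ has affine hull $p+V^\perp$, where $V=\operatorname{lin}S$. By Lemma 4.2, $V^\perp$ is $G^c$-admissible.

By Lemma 4.5, each fundamental circuit $u^k$ of $V$ is a difference $y-y'$ of points of $S$. Thus $p\cdot u^k=f(y)-f(y')$ is an integer, and $\sum_{k\in K}(p\cdot u^k)e_k$ is a lattice point of $p+V^\perp$. □

**Theorem 5.2.** *Let $f,g$ be integer-valued $G$-convex functions on $\mathbb Z^I$ whose domains meet and whose sum is bounded below. Then*
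$$\min_{x\in\mathbb Z^I}\big(f(x)+g(x)\big)=\max_{p\in\mathbb Z^I}\big(-f^*(p)-g^*(-p)\big).\tag{4}$$
*If moreover $f+g\ge0$, then* (III) *holds with an $\ell$ having integer coefficients.*

*Proof.* The inequality $\ge$ is immediate. Let $x$ minimize $f+g$, and put $B=x+\{-1,0,1\}^I$. By (2), the $G^c$-polyhedra $\partial f_B(x)$ and $-\partial g_B(x)$ meet. Intersect both with the hull of a large bounded box. By Lemma 4.3 we obtain the hulls of two $G^c$-convex sets. These sets are compatible, so they have a common point $p\in\mathbb Z^I$.

Now $x$ is a local minimum of both $f-p$ and $g+p$, and by (I) a global one. Hence $f(x)+g(x)=-f^*(p)-g^*(-p)$. For the last statement take $\ell(y)=p\cdot y-f^*(p)$. □

Integral biconjugacy is known for integrally convex functions; see [19]. We include the short proof for our case.

**Theorem 5.3.** *Conjugation is a bijection from the integer-valued $G$-convex functions on $\mathbb Z^I$ onto the integer-valued $G^c$-convex functions, and $f^{**}=f$.*

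*Proof.* Suppose first that $\operatorname{dom}f$ is finite. Let $\Phi$ be given by the formula for $f^*$, for all real $p$. Fix a bounded box $B$ and $z\in\mathbb R^I$, and let $Q$ be the set of minimizers of $\Phi(p)-z\cdot p$ on $\overline B$. Choose $x$ attaining the maximum in $\Phi$ at a relatively interior point of $Q$.

The function $\Phi(p)-p\cdot x+f(x)$ is affine and nonnegative on $Q$ and vanishes at that point. So $Q\subseteq\partial f(x)$. Since $\Phi$ is affine on $\partial f(x)$, the set $Q$ is a face of $\partial f(x)\cap\overline B$. By Lemmas 5.1 and 4.3 it is a $G^c$-polyhedron. The corresponding cell of $(f^*)_B$ is therefore the $G^c$-convex set $Q\cap\mathbb Z^I$.

For general $f$, apply (4) with $g$ the indicator function of a point of $\operatorname{dom}f$. This gives a $p^0$ with $f^*(p^0)<+\infty$. Let $f_k$ be the restriction of $f$ to $[-k,k]^I$, for large $k$. The integer-valued functions $f_k^*$ increase to $f^*$. On a bounded box $B$ meeting $\operatorname{dom}f^*$, they eventually equal $f^*$ where it is finite and tend to $+\infty$ elsewhere. So each cell of $(f^*)_B$ is a cell of some $(f_k^*)_B$, and $f^*$ is $G^c$-convex.

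Finally, fix $x$ and an integer $M\ge\|p^0\|_\infty$. The function $g(y)=M\|y-x\|_1$ is separable convex, hence $G$-convex. For $y\ne x$,
$$f(y)+g(y)\ge p^0\cdot x-f^*(p^0)+M-\|p^0\|_\infty.$$
Thus $\min(f+g)\to f(x)$ as $M\to\infty$. Since $g^*(-p)\ge-p\cdot x$, formula (4) gives $\min(f+g)\le f^{**}(x)\le f(x)$. Hence $f^{**}=f$. The same holds with $G^c$ in place of $G$, so conjugation is a bijection. □

## 6. The relation between graph convexity and the known classes

**Proposition 6.1.** *If $G$ has no edges, $\mathcal F_G$ consists of the $\mathrm L^\natural$-convex functions with finite domains. If $G$ is complete, it consists of the $\mathrm M^\natural$-convex functions with finite domains.*

*Proof.* In both cases (B) is automatic. For the complete graph, (A) says that all circuits are multiples of vectors $e_i$ or $e_i-e_j$; equivalently, the space is spanned by such vectors. So the bounded $G$-polyhedra are the lattice polytopes with these edge directions. They are the integral generalized polymatroids [3], whose lattice points form the $\mathrm M^\natural$-convex sets.

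For the empty graph, Lemma 4.2 shows that the admissible spaces are those defined by equations $x_i=0$ and $x_i=x_j$. So the bounded $G$-polyhedra are the polytopes given by integer bounds on the $x_i$ and $x_i-x_j$. Their lattice points form the $\mathrm L^\natural$-convex sets ([15], Section 5.5).

A function with finite domain is $\mathrm M^\natural$- or $\mathrm L^\natural$-convex exactly when all its cells are ([15], Theorems 6.30 and 7.17). □

Theorems 5.2 and 5.3 thus give one proof of duality and conjugacy for both classes. Almost every other graph gives a class of a different kind.

**Proposition 6.2.** *If $s_{ij}s_{jk}s_{kl}s_{li}=1$ for all distinct $i,j,k,l$, then $\mathcal F_G$ becomes one of the two classes above after changing the signs of some variables. This happens for at most $2^n$ graphs. For every other graph, the members of $\mathcal F_G$ on $\mathbb Z^n$ lie in no class with property* (III) *which is closed under addition, and in none which is closed under infimal convolution.*

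*Proof.* Changing the sign of $x_i$ changes the sign of every $s_{ij}$ and preserves the products in question. We may thus assume $s_{1j}=1$ for all $j$. The hypothesis then makes $s$ constant on the remaining pairs. So $G$ is empty, or becomes complete after changing the sign of $x_1$. Each of these two graphs yields at most $2^{n-1}$ graphs by sign changes.

Otherwise, say $s_{12}s_{23}s_{34}s_{41}=-1$. The four vectors $u=e_i+s_{ij}e_j$ along this cycle are linearly independent, and half their sum is a lattice point. Each set $\{0,u\}$ is $G$-convex. Their Minkowski sum misses this lattice point and cannot be separated from it.

Likewise, each pair $ij$ of the cycle defines a $G$-convex subset of $\{0,1\}^n$ by the equation $2x_j-1=s_{ij}(2x_i-1)$. Intersect the first set with the third, and the second with the fourth. The two results are disjoint, but both hulls contain the centre of the cube. □

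The last conclusion is invariant under a change of basis of $\mathbb Z^n$. These classes are therefore not contained in the unimodular classes of [3] or their duals, in any coordinates. We end with a construction and two examples.

**Proposition 6.3.** *Let $I\cap J=\{m\}$, and suppose that $s_{ij}=s_{im}s_{mj}$ for $i\in I\setminus\{m\}$ and $j\in J\setminus\{m\}$. If $f$ on $\mathbb Z^I$ and $g$ on $\mathbb Z^J$ belong to $\mathcal F_G$, then so does $h(x)=f(x_I)+g(x_J)$, unless it is identically $+\infty$.*

*Proof.* A linear term can be absorbed in $f$ and $g$, so it suffices to study $\arg\min h$. Apply (2) to the marginal functions of $f$ and $g$ in $x_m$. We find $t\in\mathbb R$ such that the cells $S=\arg\min(f-tx_m)$ and $T=\arg\min(g+tx_m)$ share a value of $x_m$. Then $\arg\min h$ is the set of lattice points of the polytope $\{x_I\in\overline S,\ x_J\in\overline T\}$.

Each face of this polytope has an affine hull $\{x_I\in A,\ x_J\in A'\}$, where $A,A'$ are affine hulls of faces of $\overline S,\overline T$. If $x_m$ is constant on one of them, replace the other by its section at this integer value. Then $x_m$ is constant on both, or takes every integer value at lattice points of both. In either case the affine hull contains a lattice point.

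Let $V,W$ be the directions of $A,A'$, and let $U=\{u:u_I\in V,\ u_J\in W\}$. The circuits of $U$ are the circuits of $V$ or $W$ vanishing at $m$, extended by zero, and the pairs of circuits with the same nonzero entry at $m$. The assumption on $s$ gives (A).

The components of $U$ are those of $V$ and $W$, with the two containing $m$ merged. Of two distinct components $C,D$, we may assume that $C\subseteq I\setminus\{m\}$. For $j\in J$, the vector $(s_{ij})_{i\in C}$ equals $\pm(s_{im})_{i\in C}$. In (B) we may thus replace each index of $D\cap J$ by $m$, and the condition becomes trivial or follows from (B) for $V$. □

**Example 6.4.** Let $P,Q$ be disjoint sets of variables. Let $\lambda$ be $\mathrm L^\natural$-convex and $\mu$ be $\mathrm M^\natural$-convex, with finite domains, and put
$$f(x)=\min_{y\in\mathbb Z}\big[\lambda(x_P,y)+\mu(y,x_Q)\big].$$
If $f$ is finite somewhere, it is $G$-convex for the graph whose edges are the pairs meeting $Q$. Any two such functions satisfy (III). When $|P|,|Q|\ge2$, this graph falls under the second case of Proposition 6.2. The construction can be repeated along any tree.

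**Example 6.5.** Let $G$ be the pentagon $12,23,34,45,51$. Write $[\,\cdot\,]$ for the function equal to 1 where a condition holds and 0 elsewhere. On $\mathbb Z^5$ put
$$\begin{aligned}f(x)=3\sum_i x_i^2&-[x_1<0,\ x_2>0,\ x_3<0]-[x_1>0,\ x_4>0,\ x_5<0]\\&+[x_2<0,\ x_4>0,\ x_5>0]-[x_3>0,\ x_4<0,\ x_5>0].\end{aligned}$$
No unit cube meets two of the four regions. If $y_i-x_i\ge2$, then
$$f(x+e_i)+f(y-e_i)\le f(x)+f(y)-6+4,$$
so every cell of a restriction of $f$ lies in a unit cube.

On such a cube, $f$ is an affine function plus at most one bracket term. Change signs so that the three inequalities of that term point upwards. A negative term is then submodular on the cube, and its three variables span no edge. The positive term is a convex function of a sum of variables, and its three variables span a triangle. These terms are $\mathrm L^\natural$- and $\mathrm M^\natural$-convex respectively, and the other two variables contribute only components of size one. By Proposition 6.1, $f$ is $G$-convex.

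Each of the ten mixed differences $D_{e_i}D_{e_j}f$ is nonzero somewhere, so $f$ is convex with respect to no other graph.

**Conclusion.** For hereditary classes of functions with finite domains, separation is equivalent to integral convexity together with a consistent choice of parities. Every graph provides such a choice, and its class is maximal and has integer duality and a conjugate class. We have proved integer duality only for the graph classes, and we have not studied the complexity of minimizing a $G$-convex function.
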